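# Identifying the semigroup and the volatility profile from daily local averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day-ahead electricity prices can be modeled as local averages of a stochastic partial differential equation on the circle, observed once a day. We ask whether these data determine the equation. The generator is an unknown stable second order operator with smooth coefficients. The mean variance operator is unknown and elliptic. We assume at least twelve delivery periods, none too long in the metric of the generator. We prove that the daily autocovariances determine the generator for every such variance operator, up to a change of clock within the periods, if and only if the generator is neither flat nor resonant. Both exceptions are explicit and are removed by an arbitrarily small diurnal change in mean-reversion. Under a further observability condition the unsmoothed mean variance of the periods is identified too. If the noise is also known to be white in space, so is the whole mean variance profile within each period. For general noise, the semigroup-weighted variance targeted by realized covariation is not identified.

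## 1. Introduction

The volatility of a mean-reverting price can only be measured once shocks have been separated from the propagation of earlier shocks. Kloster and Benth (2026a) formulate this problem for day-ahead electricity markets. A latent price curve $X_t\in L^2(\mathbb S^1)$ solves a stochastic partial differential equation (SPDE) with semigroup $\mathcal S$. Once a day, the market reveals the $d$ local averages

$$
(AX_t)_j=\frac1{h_j-h_{j-1}}\int_{h_{j-1}}^{h_j}X_t(h)\,dh,\qquad 0=h_0<\dots<h_d=2\pi ,
$$

where $d=24$ or $d=96$. They attribute about 40% of the price variation to propagation. However, $\mathcal S$ is unknown, and they leave its choice to future work. Their estimator replaces it by a $d\times d$ regression matrix and targets a variance that has been smoothed by $\mathcal S$ (see also Kloster and Benth, 2026b).

This raises the question whether the data determine $\mathcal S$ at all. There are three obstacles. The curve is never seen inside a delivery period. The time step is fixed, so eigenvalues are seen only modulo an imaginary period. Finally, the covariance of the noise is an unknown function of two variables. We answer the question for second order generators and elliptic noise, on partitions satisfying the mesh condition of Assumption 2.2. As an example, consider

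$$
dX_t(h)=\big(a\,\partial_h^2+b(h)\partial_h+c(h)\big)X_t(h)\,dt+\sigma_t(h)\,dW_t(h)
$$

with space-time white noise and stochastic volatility. Suppose that the generator is neither flat nor resonant and is observable, in the senses defined below. Then the autocovariances of 24 hourly prices determine $a$ and the three functions $b(h)$, $c(h)$ and $\mathbb E[\sigma_t(h)^2]$ at every instant of the day.

Related statistical work on SPDEs refines the observations. Benth et al. (2024) let the time step vanish and adjust by a known semigroup. Petersson and Schroers (2025) allow an unknown self-adjoint generator under infill in time and space. Altmeyer and Reiß (2021) recover a diffusivity from shrinking local averages in continuous time. At a fixed time step, aliasing is a classical obstruction (Phillips, 1973; Hansen and Sargent, 1983). The spectral identification results of Hansen et al. (1998) and Gobet et al. (2004) concern a scalar diffusion whose state is observed.

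The closest results are on passive inverse problems. Suzuki and Murayama (1980), Feizmohammadi (2025) and Feizmohammadi and Kian (2025) recover a one-dimensional operator together with unknown initial data from boundary traces. Feizmohammadi and Krupchyk (2025) use the solution on an open set. They handle missing eigenvalues through the wave equation and the theorem of Beurling and Kahane, two tools that we also use. Helin et al. (2018) and Müller and Hohage (2026) use correlations of randomly excited waves. All these works observe the field itself at prescribed locations. Our sensors integrate over the very regions where the coefficients are unknown, time is discrete, and the generator need not be self-adjoint. To our knowledge, neither identification of the generator nor the description of its failure was known for such data.

Section 2 describes the model. Section 3 treats the semigroup, Section 4 treats the volatility, and Section 5 concludes. All proofs are in Appendix A.

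## 2. Model formulation

A deterministic drift only affects the mean, so we omit it and consider

$$
dX_t=\mathcal AX_t\,dt+\sigma_t\,dW_t,\qquad X_t=\int_{-\infty}^t\mathcal S(t-s)\sigma_s\,dW_s .
$$

Here $W$ is a cylindrical Wiener process on $L^2(\mathbb S^1)$, $\mathcal S(t)=e^{t\mathcal A}$, and $\sigma$ is predictable. We suppose that the mean variance operator $Q=\mathbb E[\sigma_t\sigma_t^*]$ does not depend on $t$. The volatility may depend on $W$, so leverage and state dependence are allowed.

**Assumption 2.1.** The pair $(\mathcal A,Q)$ is *admissible*, which means the following.

1. $\mathcal A=a\partial_h^2+b\partial_h+c$ with real $a,b,c\in C^\infty(\mathbb S^1)$ and $a>0$, and its spectrum lies in $\{\operatorname{Re}z<0\}$.
2. $Q$ is a real, nonnegative, classical elliptic pseudodifferential operator of some order $-r\le0$.

**Remark 2.1.** We call the noise *white* if $Q$ is multiplication by a smooth function $\rho>0$. In the example of the introduction, $\rho(h)=\mathbb E[\sigma_t(h)^2]$. Another admissible case is $\sigma_t=v_t(1-\partial_h^2)^{-r/4}$, where $\mathbb E[v_t(h)v_t(h')]$ is smooth and positive on the diagonal. This $\sigma_t$ is Hilbert–Schmidt for $r>1$. Any smooth covariance kernel may be added to $Q$. The order $r$ is not assumed known.

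Fix a time step $\delta>0$ and let $Y_n=AX_{n\delta}$. The autocovariances are

$$
\Gamma(n)=\mathbb E[Y_nY_0^\top]=A\,\mathcal S(n\delta)\,C A^*,\qquad C=\int_0^\infty\mathcal S(u)Q\mathcal S(u)^*du,\qquad n\ge0 .
$$

### 2.1 Clock changes and normal form

Let $\Phi$ be an orientation preserving smooth diffeomorphism of $\mathbb S^1$ that fixes every $h_j$, and put $U_\Phi f=(f\circ\Phi)\Phi'$. Since $AU_\Phi=A$, the *clock change*

$$
(\mathcal A,Q)\mapsto(U_\Phi\mathcal AU_\Phi^{-1},\,U_\Phi QU_\Phi^*)
$$

does not affect the observations. It preserves admissibility, whiteness and $AQA^*$. Generators related in this way are called *equivalent*.

Define

$$
x(h)=\int_0^ha^{-1/2},\qquad L=x(2\pi),\qquad x_j=x(h_j),\qquad I_j=[x_{j-1},x_j],\qquad \ell_j=|I_j|,
$$

and extend by $x_{j+d}=x_j+L$. Writing $f(h)\,dh=F(x)\,dx$ turns $\mathcal A$ into an operator $\partial_x^2+b_1\partial_x+c_1$ acting on $F$. Put $w(x)=\exp(-\frac12\int_0^xb_1)$ and $F=wu$. Then $\mathcal A$ becomes $-H$, where

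$$
H=-\partial_x^2+q
$$

and $q$ is real, smooth and $L$-periodic. Define $\eta\in\mathbb R$ by $w(x+L)=e^{-\eta L}w(x)$. Functions $f$ on the circle correspond to functions $u$ with $u(x+L)=e^{\eta L}u(x)$, and the integral of $f$ over period $j$ is

$$
m_j(u)=\int_{I_j}w\,u\,dx .
$$

Two generators are equivalent exactly when they have the same *normal form* $((x_j),q,w)$; the clock change is then $x^{-1}\circ\tilde x$. In particular, equivalent generators with constant leading coefficients are equal.

**Assumption 2.2.** $\;7\max_j\ell_j<(1-4/d)L$.

This forces $d\ge12$. For periods of equal duration it holds if $a$ is constant and $d\ge12$, if $d=24$ and $\max a\le9\min a$, or if $d=96$ and $\max a\le225\min a$. It places no restriction on $b$, $c$ or $\delta$.

Let $\mathcal V_\lambda$ be the two-dimensional space of solutions of $Hu=\lambda u$ on $\mathbb R$, for $\lambda\in\mathbb C$. A *Floquet solution* is a nonzero $u\in\mathcal V_\lambda$ such that $u(\cdot+L)$ is a multiple of $u$. A *Bloch solution* at $\lambda$ is a nonzero locally uniform limit of Floquet solutions at points $\lambda_n\to\lambda$ with $\lambda_n\ne\lambda$. The two notions differ only at closed spectral gaps, where every nonzero solution is a Floquet solution.

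**Definition 2.1.** The generator $\mathcal A$ is *flat* if $q$ is constant. It is *resonant* if some Bloch solution $\psi$ satisfies $m_j(\psi)=0$ for all $j\in\mathbb Z$. It is *observable* if no eigenvector of $\mathcal S(\delta)$ lies in $\ker A$.

## 3. Identification of the semigroup

**Theorem 3.1.** *Let $\mathcal A$ satisfy Assumptions 2.1(1) and 2.2, and let $\delta>0$. The following are equivalent.*

*(a) Whenever $(\mathcal A,Q)$ and $(\tilde{\mathcal A},\tilde Q)$ are admissible and have the same autocovariances, $\tilde{\mathcal A}$ is equivalent to $\mathcal A$.*

*(b) $\mathcal A$ is neither flat nor resonant.*

The competing pair need only be admissible. It need not be close to the true pair or satisfy Assumption 2.2.

The proof of sufficiency rests on a linear relation among any three consecutive averages of a solution of $Hu=\lambda u$. The data show that most eigenfunctions of the competitor obey the same relation. By finite speed of propagation, the relation is represented by a function supported on a proper arc. This function annihilates so many eigenfunctions that it must vanish. We thereby obtain a meromorphic map between the two solution spaces that preserves all averages. Its poles are resonances, and in their absence it is the identity.

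The next result gives necessity. In the resonant case, even the whole continuous record of the local averages does not determine the generator.

**Proposition 3.1.** *Let $\mathcal A$ satisfy Assumption 2.1(1).*

*(i) If $\mathcal A$ is flat, there are a white $Q$ and an admissible pair $(\tilde{\mathcal A},Q)$, with $\tilde{\mathcal A}$ not equivalent to $\mathcal A$, having the same autocovariances as $(\mathcal A,Q)$.*

*(ii) If $\mathcal A$ is resonant, there are an inequivalent $\tilde{\mathcal A}$ satisfying Assumption 2.1(1) and a real classical elliptic operator $\mathcal D$ of order zero such that $\mathcal D\mathcal A=\tilde{\mathcal A}\mathcal D$ and $A\mathcal D=A$. Hence, for every admissible $(\mathcal A,Q)$, the model with generator $\tilde{\mathcal A}$ and volatility $\mathcal D\sigma_t$ is admissible and has the same local averages at all times.*

Both exceptions are unstable.

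**Proposition 3.2.** *Let $d\ge6$ and let $\mathcal A$ satisfy Assumption 2.1(1). Let $\phi$ be real and smooth, equal to $0$ on periods $1,2$ and to $1$ on periods $4,5$. For all but countably many $t\in\mathbb R$, the generator $\mathcal A-t\phi$ is neither flat nor resonant, and it is observable for all but countably many $\delta$. If $\mathcal A$ is self-adjoint, no $\delta$ needs to be excluded.*

**Remark 3.1.** The heat equation with constant mean-reversion is flat. On equal periods it is also resonant, through the solution $e^{idh}$. Identification thus comes from variation of the dynamics over the day, a feature that Kloster and Benth (2026a) report in all three of their markets.

## 4. Identification of the volatility

**Theorem 4.1.** *Let $(\mathcal A,Q)$ satisfy Assumptions 2.1 and 2.2, with $\mathcal A$ observable and neither flat nor resonant. Let $(\tilde{\mathcal A},\tilde Q)$ be admissible with the same autocovariances. After a clock change of the second pair, $\tilde{\mathcal A}=\mathcal A$ and the following hold.*

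*(i) $\tilde CA^*=CA^*$ and $A\tilde QA^*=AQA^*$.*

*(ii) If $Q$ and $\tilde Q$ are white, then $\tilde Q=Q$.*

Part (i) identifies the unsmoothed mean variance of the periods. In models with constant $a$ and white noise, no clock change remains, and part (ii) identifies the entire covariance structure of the latent process. Hourly prices then determine the second order structure of quarter-hourly prices that were never observed.

**Corollary 4.1.** *Let $\Theta$ be a set of admissible parameters $\theta=(a,b,c,\rho)$ with constant $a$ and white noise, compact in the $C^\infty$ topology. Suppose that the true parameter $\theta_0\in\Theta$ satisfies the conditions of Theorem 4.1 and that $(Y_n)$ is strictly stationary and ergodic. Put $\widehat\Gamma_N(n)=N^{-1}\sum_{i=1}^{N-n}Y_{i+n}Y_i^\top$, and let $\widehat\theta_N$ minimize*

$$
\sum_{n\ge0}2^{-n}\min\{1,\|\widehat\Gamma_N(n)-\Gamma_\theta(n)\|\}
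$$

*over $\Theta$. Then $\widehat\theta_N\to\theta_0$ in $C^\infty$ almost surely, with $\delta$ and $d$ fixed.*

### 4.1 Relation to the realized covariation

Up to annualization, the long-span target of the propagation-adjusted realized covariation is

$$
\Sigma^\delta=A\int_0^\delta\mathcal S(u)Q\mathcal S(u)^*du\,A^* .
$$

Kloster and Benth (2026a) reach it under the closure condition that $A\mathcal S(\delta)=S_{\delta,A}A$ for some matrix $S_{\delta,A}$.

**Proposition 4.1.** *Let $d\ge2$ and let $(\mathcal A,Q)$ be admissible. Then the closure condition fails. If $Q$ is injective, there is an admissible pair $(\mathcal A,\tilde Q)$ with the same autocovariances and a different $\Sigma^\delta$.*

In the setting of Theorem 4.1 with injective $Q$, the autocovariances therefore determine the unsmoothed variance but not the smoothed one. If the noise is known to be white, they determine both.

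## 5. Conclusion

For second order generators, elliptic noise and partitions satisfying Assumption 2.2, we have characterized when daily autocovariances identify the semigroup. Apart from clock changes, the only obstructions are flatness, which permits aliasing in time, and resonance, which permits aliasing in space. Outside these cases, and with white noise and observability, the mean variance profile is recovered within each delivery period.

The results concern the mean of the variance process and not its path. We give no rates of convergence. These may be very slow, because high frequencies are strongly damped over one day. We also do not know the smallest $d$ for which Theorem 3.1 holds.

## Appendix A. Proofs

### Preliminaries

Tildes denote objects of the competing model. On $\mathbb T=\mathbb R/L\mathbb Z$ we use the bilinear pairing $\langle f,g\rangle=\int fg$, with transpose ${}^t$, and Sobolev norms $\|\cdot\|_s$. Put $\xi_k=2\pi k/L$ and $e_k=L^{-1/2}e^{i\xi_kx}$. For $k\ge1$, let $P_k$ be the orthogonal projection onto the span of $e_k$ and $e_{-k}$. The upper uniform density of $E\subset\mathbb Z$ is $D^+(E)=\lim_nn^{-1}\max_k\#(E\cap(k,k+n])$. We use two classical theorems.

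**(BK)** If an arc $J\subset\mathbb T$ is longer than $L\,D^+(E)$, then $\|f\|_0\lesssim\|f\|_{L^2(J)}$ for all $f\in L^2(\mathbb T)$ with Fourier coefficients supported in $E$. This is due to Beurling and Kahane (Kahane, 1962; Komornik and Loreti, 2005).

**(P)** A nonzero sum of $n$ exponentials $c_\nu e^{i\omega_\nu\xi}$ with $\omega_\nu\in[-s,s]$ has at most $sR/\pi+n$ zeros in a real interval of length $R$ (Pólya and Szegő, 1972, Part III, No. 206.2).

Let $M(\lambda)$ be the monodromy matrix of $H$ and $\Delta=\operatorname{tr}M$. The zeros of $\Delta^2-4$ are real and at most double (Eastham, 1973). Simple zeros are the endpoints of the open gaps $\{\Delta^2>4\}\subset\mathbb R$, and there $M\ne\pm I$. At a double zero, called a closed gap, $M=\pm I$ and $\Delta^2<4$ on both sides. We need three consequences.

**(F1)** If $\lambda_0$ is not a simple zero, the Floquet solutions at nearby $\lambda\ne\lambda_0$ are the multiples of two holomorphic families $\psi_\pm(\lambda)$, which remain independent at $\lambda_0$. If also $\lambda_0$ is real and $\Delta(\lambda_0)^2\le4$, we may take $\psi_-(\lambda_0)=\overline{\psi_+(\lambda_0)}$. At a closed gap this follows by diagonalizing $(M-\Delta/2)/(\lambda-\lambda_0)$, whose value at $\lambda_0$ is real with nonzero imaginary eigenvalues.

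**(F2)** For $\lambda\ne\lambda_0$ near any $\lambda_0$, two independent Floquet solutions with unit Cauchy data at $0$ have Wronskian of modulus $\gtrsim|\lambda-\lambda_0|^{1/2}$. At a simple zero this holds because $M$ is bounded and its eigenvalues differ by $\sqrt{\Delta^2-4}$.

**(F3)** Except at closed gaps, every Floquet solution is a Bloch solution.

The operator $C$ is classical pseudodifferential of order $-r-2$, with a positive even principal symbol. Indeed, $P\mapsto\mathcal AP+P\mathcal A^*$ multiplies principal symbols by $-2a\xi^2$. We can therefore solve $\mathcal AP+P\mathcal A^*=-Q+R$ recursively, with $R$ smoothing. Integration along the semigroup gives $C-P=\int_0^\infty\mathcal S(u)R\mathcal S(u)^*du$. This is smoothing, since $\mathcal S$ decays exponentially on every Sobolev space.

Write $u=e^{\eta x}v$ and let $V:L^2(\mathbb T)\to L^2(\mathbb S^1)$ be the map $v\mapsto f$ of Section 2.1. Then $\mathcal A=-VH_\eta V^{-1}$, where $H_\eta=-(\partial+\eta)^2+q$. Put

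$$
\alpha=we^{\eta x},\qquad g_j=\alpha\mathbf 1_{I_j},\qquad C_0=V^{-1}C(V^{-1})^* .
$$

The principal symbol of $C_0$ is $\gamma(x)|\xi|^{-r-2}$, and $\alpha$ and $\beta=\alpha\gamma$ are positive and periodic. Up to known factors, $\Gamma_{ij}(n)=\langle g_i,e^{-n\delta H_\eta}C_0g_j\rangle$. Since $e^{-\delta H_\eta}$ is compact, $\sum_n\zeta^{-n-1}\Gamma(n)$ continues meromorphically to $\zeta\ne0$. The data thus determine its residues

$$
\sum_{\lambda:\,e^{-\delta\lambda}=\zeta}\langle g_i,\Pi(\lambda)C_0g_j\rangle,\qquad\zeta\ne0. \tag{1}
$$

Here $\Pi(\lambda)$ is the Riesz projection of $H_\eta$ at $\lambda$, and it is zero off the spectrum.

**Lemma A.1.** *Apart from finitely many eigenvalues, the spectrum of $H_\eta$ consists of pairs of semisimple eigenvalues, counted with multiplicity,*

$$
\lambda_k^\pm=\xi_k^2-\eta^2+\bar q+\varsigma\xi_k^{-2}\pm2i\eta(\xi_k-\varsigma\xi_k^{-3})+O(k^{-4}),\qquad k\to\infty. \tag{2}
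$$

*Here $\bar q$ is the mean of $q$, and $4\varsigma$ is the mean of $(q-\bar q)^2$. Let $\Pi_k$ be the Riesz projection of the $k$th pair. There is an invertible classical pseudodifferential operator $T$ of order zero and principal symbol $1$ such that $\Pi_k-TP_kT^{-1}=O(k^{-\infty})$ between any two Sobolev spaces.*

*Proof.* We follow the diagonalization of Rozenblum (1978). The Riccati equation $S'+S^2=q-z^2$ has the formal periodic solution $S=iz+\sum_{n\ge1}S_n(2iz)^{-n}$, where

$$
S_1=q,\qquad S_2=-q',\qquad S_3=q''-q^2,\qquad S_4=(q^2-S_3)' .
$$

Let $ip$ be the mean of $S$. Inversion of the series gives $z^2=p^2+\bar q+\varsigma p^{-2}+O(p^{-4})$. Moreover, $\exp\int_0^xS=e^{ipx}(1+\sum_{n\ge1}t_n(x)p^{-n})$ with periodic $t_n$.

Put $p=\xi-i\eta$, and take asymptotic sums $N(\xi)$ of the series for $z^2$ and $t(x,\xi)$ of the last bracket. Define $Te_k=t(\cdot,\xi_k)e_k$ for $|k|\ge k_0$ and $Te_k=e_k$ otherwise. For large $k_0$ we have $\|T-I\|_{HS}<1$, so $T$ is invertible. By construction $T^{-1}H_\eta T=N+R$, where $N$ is the Fourier multiplier and $R$ is smoothing.

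The spectrum of $N+R$ lies within a bounded distance of that of $N$. Enclose $N(\pm\xi_k)$, and no other eigenvalue of $N$, by a rectangle with sides of order $k$ and at distance $\gtrsim k$ from the spectrum of $N$. Put $R_k=(I-P_k)R(I-P_k)$. The Riesz projection of $N+R_k$ for this contour is $P_k$, and $R-R_k=O(k^{-\infty})$ between any two Sobolev spaces. The resolvent identity gives the claim about $\Pi_k$.

A unit eigenvector $v$ of $N+R$ with eigenvalue $\lambda$ inside the contour satisfies $\|P_kv\|_0\to1$ and $(N-\lambda)P_kv=-P_kRv=O(k^{-\infty})$. So $\lambda$ is within $O(k^{-\infty})$ of one of $N(\pm\xi_k)$. If $\eta\ne0$, the two eigenvalues are nonreal and conjugate, hence simple. If $\eta=0$, the operator is self-adjoint. This proves (2) and semisimplicity. ∎

**Lemma A.2.** *Let $E=-E\subset\mathbb Z$ contain all $k$ for which $\Pi_{|k|}$ is undefined. Let $J$ be a closed arc of length less than $(1-D^+(E))L$. If a distribution $\nu$ supported in $J$ annihilates the range of $\Pi_k$ for every positive $k\notin E$, then $\nu=0$.*

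*Proof.* We use the compactness and uniqueness argument of Bardos et al. (1992). Let $\mathcal N$ be the space of such $\nu$. For positive $k\notin E$ and any $s$,

$$
\langle T^t\nu,e_{\pm k}\rangle=\langle\nu,(TP_kT^{-1}-\Pi_k)Te_{\pm k}\rangle=O(k^{-\infty})\|\nu\|_{-s}.
$$

Hence $T^t\nu=\mu+\mu'$, where $\mu$ has Fourier coefficients supported in $E$ and $\|\mu'\|_m\lesssim\|\nu\|_{-s}$ for all $m,s$.

Choose a closed arc $J'$ disjoint from $J$ and longer than $L\,D^+(E)$. By pseudolocality, $\mu$ is smooth near $J'$, and each of its derivatives is $O(\|\nu\|_{-s})$ there. Applying (BK) to derivatives of mollifications of $\mu$ gives $\|\mu\|_m\lesssim\|\nu\|_{-s}$. Thus $\mathcal N\subset C^\infty$ and $\|\nu\|_1\lesssim\|\nu\|_0$ on $\mathcal N$. By Rellich's theorem, $\mathcal N$ is finite dimensional.

The space $\mathcal N$ is invariant under $H_\eta^t$. If it were nonzero, it would contain an eigenfunction of this differential operator vanishing on an arc, which is impossible. ∎

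### Proof of Theorem 3.1

Proposition 3.1, proved below, shows that (a) implies (b). Assume (b), and let the two pairs have the same autocovariances.

*Step 1: the points $x_j$ agree.* If $P$ is classical with principal symbol $\pi_0(x)|\xi|^m$, then $Pe_k=|\xi_k|^m(\pi_0+r_k)e_k$ with $\|r_k\|_{C^1}=O(1/|k|)$. Integration by parts gives

$$
\langle g_j,Pe_k\rangle=\frac{|\xi_k|^m}{i\xi_k}\Big([\alpha\pi_0e_k]_{x_{j-1}}^{x_j}+O(1/|k|)\Big). \tag{3}
$$

By Lemma A.1,

$$
\Pi_kC_0g_j=\sum_\pm\langle g_j,C_0(T^{-1})^te_{\mp k}\rangle\,Te_{\pm k}+O(k^{-\infty}). \tag{4}
$$

Write $\alpha_j=\alpha(x_j)$ and $\beta_j=\beta(x_j)$. Combining (3) and (4), we find

$$
G_j(k):=\langle g_j,\Pi_kC_0g_j\rangle=\tfrac2L\,\xi_k^{-r-4}\big(f_j(k)+O(1/k)\big),
$$

where

$$
f_j(k)=\alpha_j\beta_j+\alpha_{j-1}\beta_{j-1}-(\alpha_j\beta_{j-1}+\alpha_{j-1}\beta_j)\cos(2\pi k\ell_j/L).
$$

Thus $f_j$ is the Fourier transform of a signed measure on $\mathbb R/2\pi\mathbb Z$. Its only positive atom is at $0$, and its negative atoms are at $\pm2\pi\ell_j/L$. We shall use that a finite linear combination of characters of $\mathbb Z$ which tends to zero as $k\to\infty$ vanishes identically.

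Let $k$ be large. If $G_1(k)=0$, then $f_1(k)=O(1/k)$. Otherwise (1) is nonzero at one of the points $e^{-\delta\lambda_k^\pm}$, so the competitor has an eigenvalue with the same real part as $\lambda_k^+$ or $\lambda_k^-$. By (2), $k\tilde L/L$ is then within $O(1/k)$ of an integer. It follows that $f_1(k)(1-e^{2\pi ik\tilde L/L})$ tends to zero, and hence vanishes. So the measure of $f_1$ is invariant under rotation by $2\pi\tilde L/L$. The rotation must fix the positive atom, which gives $\tilde L/L\in\mathbb N$. By symmetry, $\tilde L=L$.

Now $G_j(k)$ and $\tilde G_j(k)$ are sums of the residues (1) over the same annulus, so they agree for large $k$. Neither $f_j$ nor $\tilde f_j$ tends to zero. Hence $\tilde r=r$ and $\tilde f_j=f_j$, so that $\tilde\ell_j\in\{\ell_j,L-\ell_j\}$. Since $\ell_j<L/2$ and both sets of lengths sum to $L$, we get $\tilde x_j=x_j$ for all $j$.

*Step 2: aliasing is sparse.* We have $G_1(k)\ne0$ for infinitely many $k$. For these $k$, a real part in (2) is shared by the two models. Hence $\tilde\varsigma=\varsigma$, and $\varsigma>0$ because $\mathcal A$ is not flat.

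Call $k$ *aliased* if two distinct numbers among $\lambda_k^\pm,\tilde\lambda_k^\pm$ differ by a multiple of $2\pi i/\delta$. By (2), this requires

$$
2\omega(\xi_k-\varsigma\xi_k^{-3})+O(k^{-4})\in\tfrac{2\pi}\delta\,\mathbb Z\setminus\{0\},
$$

where $\omega$ is a difference of two elements of $\{\pm\eta,\pm\tilde\eta\}$. For large $k$ we must have $\omega\ne0$. With $\theta=2\delta\omega/L$ we then get

$$
0<\operatorname{dist}(\theta k,\mathbb Z)=O(k^{-3}),
$$

where the strict inequality uses $\varsigma>0$. For rational $\theta$ there are finitely many such $k$. For irrational $\theta$ their gaps tend to infinity, since a gap $n$ occurring infinitely often would give $n\theta\in\mathbb Z$. There are finitely many choices of $\omega$, so the aliased $k$ have upper uniform density zero.

*Step 3: most eigenfunctions have partners.* Choose $j$ with $s=\ell_j+\ell_{j+1}\le2L/d$. By (3) and (4) for the competitor, the vectors $\tilde\Pi_k\tilde C_0\tilde g_j$ and $\tilde\Pi_k\tilde C_0\tilde g_{j+1}$ can be dependent only if $D(\xi_k)=O(1/k)$, where

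$$
\begin{aligned}
D(\xi)&=\operatorname{Im}\Big([\tilde\beta e^{i\xi x}]_{x_{j-1}}^{x_j}\,[\tilde\beta e^{-i\xi x}]_{x_j}^{x_{j+1}}\Big)\\
&=\tilde\beta_{j-1}\tilde\beta_{j+1}\sin(s\xi)-\tilde\beta_{j-1}\tilde\beta_j\sin(\ell_j\xi)-\tilde\beta_j\tilde\beta_{j+1}\sin(\ell_{j+1}\xi).
\end{aligned}
$$

Fix $n$, and suppose that infinitely many windows $(k,k+n]$ contain more than $4n/d+6$ indices of dependence. Along a subsequence their relative positions are fixed and $D(\xi_k+\cdot)$ converges. The limit is an exponential sum with the same frequencies and the same moduli of coefficients. It has more than $4n/d+6$ zeros in an interval of length $2\pi n/L$, contrary to (P). So the indices of dependence have upper uniform density at most $4/d$.

Let $E$ consist of these indices, the aliased indices, a sufficiently long initial segment, and their negatives. Then $D^+(E)\le4/d$.

Let $k\notin E$ be positive and $\lambda\in\{\tilde\lambda_k^\pm\}$. In both models, only $\lambda$ can contribute to (1) at $\zeta=e^{-\delta\lambda}$. For each $l$, the functions

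$$
\tilde u=e^{\tilde\eta x}\tilde\Pi(\lambda)\tilde C_0\tilde g_l\in\tilde{\mathcal V}_\lambda,\qquad u=e^{\eta x}\Pi(\lambda)C_0g_l\in\mathcal V_\lambda
$$

therefore satisfy $\tilde m_i(\tilde u)=m_i(u)$ for $1\le i\le d$. By periodicity this holds for all $i\in\mathbb Z$. We call $u$ a *partner* of $\tilde u$. By the choice of $E$, the range of $\tilde\Pi_k$ is spanned by functions $e^{-\tilde\eta x}\tilde u$ for which $\tilde u$ has a partner.

*Step 4: a common recurrence.* Let $u_1,u_2\in\mathcal V_\lambda$ have Wronskian $1$. For $i<j$ put

$$
p_{ij}(\lambda)=m_i(u_1)m_j(u_2)-m_i(u_2)m_j(u_1)=\int_{I_i}\int_{I_j}w(x)w(y)s(x,y,\lambda)\,dy\,dx .
$$

Here $s(x,\cdot,\lambda)$ is the solution with Cauchy data $(0,1)$ at $x$. The function $p_{ij}$ is entire, and it is positive for $\lambda<\min q$. Since $\dim\mathcal V_\lambda=2$, the averages $y_j=m_j(u)$ of any $u\in\mathcal V_\lambda$ satisfy

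$$
p_{j,j+1}\,y_{j-1}-p_{j-1,j+1}\,y_j+p_{j-1,j}\,y_{j+1}=0,\qquad j\in\mathbb Z. \tag{5}
$$

We claim that (5) also holds for $y_j=\tilde m_j(\tilde u)$, for every $\lambda$ and every $\tilde u\in\tilde{\mathcal V}_\lambda$.

For $x,y$ in a compact set we have $|s(x,y,z^2)|\lesssim(1+|z|)^{-1}e^{|x-y||\operatorname{Im}z|}$. The Paley–Wiener theorem gives

$$
p_{ij}(z^2)=\int_0^{x_j-x_{i-1}}k_{ij}(t)\cos(tz)\,dt,\qquad k_{ij}\in L^2 .
$$

Regard $\tilde H$ as a self-adjoint operator on $L^2(\mathbb R)$. The wave propagator $\cos(t\sqrt{\tilde H})$ has unit speed, so $p_{ij}(\tilde H)$ enlarges supports by at most $x_j-x_{i-1}$. For compactly supported $f$ and $\tilde u\in\tilde{\mathcal V}_\lambda$,

$$
\int\tilde u\,\cos(t\sqrt{\tilde H})f=\cos(t\sqrt\lambda)\int\tilde uf,
$$

because both sides solve $y''=-\lambda y$ with the same initial data. Define

$$
\nu=p_{j,j+1}(\tilde H)(\tilde w\mathbf 1_{I_{j-1}})-p_{j-1,j+1}(\tilde H)(\tilde w\mathbf 1_{I_j})+p_{j-1,j}(\tilde H)(\tilde w\mathbf 1_{I_{j+1}}).
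$$

Then $\int\nu\tilde u$ is the left side of (5) evaluated at $y_i=\tilde m_i(\tilde u)$. In particular, it vanishes when $\tilde u$ has a partner.

The support of $\nu$ lies in $[x_{j-2}-\ell_j-\ell_{j+1},\;x_{j+1}+\ell_{j-1}+\ell_j]$. This interval has length $2\ell_{j-1}+3\ell_j+2\ell_{j+1}$, which is less than $(1-4/d)L$ by Assumption 2.2. We may thus regard $e^{\tilde\eta x}\nu$ as a function on an arc of $\mathbb T$. Step 3 and Lemma A.2, applied to the competitor, give $\nu=0$. This proves the claim.

*Step 5: an entire intertwiner.* Since $p_{j+d,j+d+1}=e^{-2\eta L}p_{j,j+1}$, the zeros of all the $p_{j,j+1}$ form a discrete set $Z$. For $\lambda\notin Z$, the map $(m_1,m_2):\mathcal V_\lambda\to\mathbb C^2$ is bijective, and a solution of (5) is determined by $(y_1,y_2)$. So there is a unique linear map $B(\lambda):\tilde{\mathcal V}_\lambda\to\mathcal V_\lambda$ with

$$
m_j(B\tilde u)=\tilde m_j(\tilde u),\qquad j\in\mathbb Z. \tag{6}
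$$

In terms of Cauchy data at $0$, its entries are quotients of entire functions of order at most $1/2$.

The translation $\tau u=e^{-\eta L}u(\cdot+L)$ satisfies $m_j(\tau u)=m_{j+d}(u)$. Hence $B\tilde\tau=\tau B$, and $B$ maps Floquet solutions to Floquet solutions or to zero.

Fix $\lambda_0$. Let $\tilde\psi_n$ be Floquet solutions of $\tilde H$ with unit Cauchy data at points $\lambda_n\to\lambda_0$, $\lambda_n\neq\lambda_0$. Suppose that $B(\lambda_n)\tilde\psi_n$ were unbounded. After normalization, a subsequence would converge to a Bloch solution of $H$, and all its averages would vanish by (6). This is excluded because $\mathcal A$ is not resonant. By (F2) for $\tilde H$, we obtain $\|B(\lambda)\|=O(|\lambda-\lambda_0|^{-1/2})$. So $B$ has no poles. It is therefore entire, of order at most $1/2$.

*Step 6: the intertwiner is the identity.* We finish with a growth argument of the kind used in inverse Sturm–Liouville theory (Freiling and Yurko, 2001). Fix $i<j-1$ and $x\in(x_i,x_{j-1})$. Let $\lambda=-\kappa^2\to\infty$ with $\arg\kappa=\pm\pi/4$. There are solutions satisfying, uniformly on $[x_{i-1},x_j]$,

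$$
u_\pm(y)=e^{\pm\kappa(y-x)}(1+o(1)),\qquad u_\pm'(y)=\pm\kappa e^{\pm\kappa(y-x)}(1+o(1)),
$$

and likewise $\tilde u_\pm$. We have

$$
m_j(u_+)\sim\kappa^{-1}w(x_j)e^{\kappa(x_j-x)},\qquad m_i(u_-)\sim\kappa^{-1}w(x_{i-1})e^{\kappa(x-x_{i-1})},
$$

while $m_j(u_-)$ and $m_i(u_+)$ tend to zero. By (6), the matrix of $B$ in these bases tends to $\operatorname{diag}(c_+,c_-)$, where $c_+=(\tilde w/w)(x_j)$ and $c_-=(\tilde w/w)(x_{i-1})$.

Let $\tilde u\in\tilde{\mathcal V}_\lambda$ have Cauchy data at $x$ that do not depend on $\lambda$. Both of its coordinates in the basis $\tilde u_\pm$ tend to $\tilde u(x)/2$. Hence $(B\tilde u)(x)\to c_0\tilde u(x)$ along both halves of the imaginary $\lambda$-axis, where $c_0=(c_++c_-)/2>0$. An entire function of order less than one that is bounded on a line is constant, by the Phragmén–Lindelöf principle. So $B\tilde u=c_0\tilde u$ on $(x_i,x_{j-1})$.

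These intervals exhaust $\mathbb R$, so the identity holds everywhere with a single $c_0$. Thus $\tilde{\mathcal V}_\lambda=\mathcal V_\lambda$ and $\tilde q=q$. By (6), $c_0w-\tilde w$ is orthogonal on each $I_j$ to all solutions for all $\lambda$. These include the Dirichlet eigenfunctions of $I_j$, so $\tilde w=c_0w$. Finally, $w(0)=\tilde w(0)=1$ gives $c_0=1$. The normal forms agree. ∎

### Proof of Proposition 3.1

(i) If $q$ is constant, $H_\eta$ is a Fourier multiplier. Take $Q=VV^*$, which is white, and $\tilde{\mathcal A}=-V(H_\eta-\frac L\delta\partial)V^{-1}$. The added term is skew-adjoint, commutes with $H_\eta$, and generates one full rotation in time $\delta$. So stability, $C$ and $\mathcal S(\delta)$ are unchanged. The generators are inequivalent because $\tilde\eta=\eta+L/(2\delta)$.

(ii) We use a binary Darboux transformation (Matveev and Salle, 1991). Let $\psi_1$ be a Bloch solution at $\lambda_0$ whose averages all vanish. We shall choose a row $\psi$ and a column $\varphi$ of Floquet solutions such that $H\psi=\psi\Lambda_0$ and $H\varphi=\Lambda_1\varphi$. Here $\Lambda_0$ is diagonal and $\Lambda_1=\Lambda_0+\varepsilon I$ for a small real $\varepsilon\ne0$. Define $\Omega$ by

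$$
\Lambda_1\Omega-\Omega\Lambda_0=\varphi\psi'-\varphi'\psi. \tag{7}
$$

Differentiation gives $\Omega'=\varphi\psi$. There are two cases.

If $\lambda_0$ lies in the closure of an open gap, take $\psi=\psi_1$ real and let $\lambda_0+\varepsilon$ lie in the gap. By (F2), there is a real normalized Floquet solution $\varphi$ for which the right side of (7) has modulus $\gtrsim|\varepsilon|^{1/2}$ at $0$. Its derivative is $O(\varepsilon)$ on $[0,L]$. So $|\Omega|\gtrsim|\varepsilon|^{-1/2}$ there.

Otherwise (F1) applies, say with $\psi_1=\psi_+(\lambda_0)$. Take $\psi=(\psi_1,\bar\psi_1)$ and $\varphi=(\varphi_1,\bar\varphi_1)^\top$, where $\varphi_1=\psi_-(\lambda_0+\varepsilon)$. On $[0,L]$, the diagonal entries of $\Omega$ have modulus $\gtrsim|\varepsilon|^{-1}$ and the other entries are bounded. For real $\lambda_0$, the latter uses $\varphi_1=\bar\psi_1+O(\varepsilon)$.

In both cases $\Omega^{-1}\to0$ uniformly on $[0,L]$ as $\varepsilon\to0$. By the Floquet property, $\Omega$ is then invertible on all of $\mathbb R$. Put

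$$
\chi=\psi\Omega^{-1},\qquad\Psi(x)=\int_0^xw\psi,\qquad\tilde q=q-2(\chi\varphi)',\qquad\tilde w=w-\Psi\Omega^{-1}\varphi .
$$

Resonance gives $\Psi(x_j)=0$ for all $j$, so $\Psi$ has the same multipliers as $w\psi$. Hence $\tilde q$ is periodic, $\tilde w$ has the multiplier of $w$, and $\tilde w(0)=1$. Both functions are real, since conjugation only permutes the indices. They converge to $q$ and $w$ uniformly on $[0,L]$. For small $\varepsilon$, therefore, $((x_j),\tilde q,\tilde w)$ is the normal form of a stable generator $\tilde{\mathcal A}$ with leading coefficient $a$.

We have $\chi'=\psi'\Omega^{-1}-(\chi\varphi)\chi$, and (7) gives

$$
\chi\Lambda_1-\psi\Lambda_0\Omega^{-1}=(\chi\varphi)\psi'\Omega^{-1}-(\chi\varphi')\chi .
$$

Differentiating the first identity and inserting the second yields $\tilde H\chi=\chi\Lambda_1$. For any smooth $u$ and any primitive $U$ of $\varphi u$, the product rule now gives

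$$
\tilde H(u-\chi U)=Hu-\chi(\Lambda_1U+\varphi'u-\varphi u'),\qquad\tilde w\,(u-\chi U)=wu-(\Psi\Omega^{-1}U)' . \tag{8}
$$

The expression $\Lambda_1U+\varphi'u-\varphi u'$ is a primitive of $\varphi Hu$.

Let $u$ have multiplier $e^{\eta L}$. The solutions of $\Delta=2\cosh(\eta L)$ are isolated, so for small $\varepsilon\neq0$ no component of $\varphi u$ has multiplier $1$. There is then a unique primitive $U$ with the same multipliers as $\varphi u$. Define $\mathcal Du=u-\chi U$. This real operator is the identity plus a classical operator of order $-1$. By (8), $\tilde H\mathcal D=\mathcal DH$ and $\tilde m_j(\mathcal Du)=m_j(u)$. Transferred to $\mathbb S^1$, these are the asserted identities.

It remains to prove inequivalence. Suppose that $\tilde q=q$ and $\tilde w=w$. For $u\in\mathcal V_\lambda$, use the primitive $U=(\Lambda_1-\lambda)^{-1}(\varphi u'-\varphi'u)$. By (8), $u-\chi U$ lies in $\mathcal V_\lambda$ and has the same averages as $u$. Thus $\chi U=0$ whenever $p_{12}(\lambda)\ne0$ and $\lambda$ is not an eigenvalue of $\Lambda_1$. By continuity this also holds at $\lambda_0$. But for $u=\psi_1$, the vector $U$ is the first column of $\Omega$, so $\chi U=\psi_1\ne0$. This is a contradiction. ∎

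### Proof of Proposition 3.2

The perturbation adds $t\phi$ to $q$ and leaves $w$ unchanged, so at most one $t$ gives a flat generator. Suppose that a nonzero solution at $\lambda$ has zero averages on periods $1,2,4,5$. Then $p_{12}(\lambda)=p_{45}(\lambda-t)=0$, where both functions refer to $\mathcal A$. They are entire and not identically zero, so this can happen for only countably many $t$.

For all other $t$ there is no resonance, and no eigenfunction of the generator lies in $\ker A$. Every eigenvector of $\mathcal S(\delta)$ is an eigenfunction of the generator, unless two eigenvalues differ by a nonzero multiple of $2\pi i/\delta$. This excludes countably many $\delta$, and none when the spectrum is real. ∎

### Proof of Theorem 4.1

By Theorem 3.1 we may assume $\tilde{\mathcal A}=\mathcal A$. Put $K=C-\tilde C$, so that $\mathcal AK+K\mathcal A^*=\tilde Q-Q$.

(i) Let $f$ be in the range of $KA^*$. Then $A\mathcal S(\delta)^nf=0$ for all $n\ge0$. Taking residues shows that the same holds for $\Pi f$, where $\Pi$ is the Riesz projection of $\mathcal S(\delta)$ at any nonzero eigenvalue. If $\Pi f\ne0$, the finite dimensional span of the vectors $\mathcal S(\delta)^n\Pi f$ contains an eigenvector in $\ker A$, contrary to observability.

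So $f$ is orthogonal to all root functions of $\mathcal A^*$. These are complete by Keldysh's theorem, since $\mathcal A^*$ is a first order perturbation of a self-adjoint elliptic operator (Gohberg and Krein, 1969, Chapter V). Hence $KA^*=0$. The operator $\mathcal AK$ is bounded and $\mathcal AKA^*=0$. Its adjoint extends $K\mathcal A^*$, so $A(\tilde Q-Q)A^*=0$.

(ii) Call $I_i\times I_j$ a *cell* if $2\le j-i\le d-2$. All cells lie in the open strip $0<y-x<L$. Let $\mathcal N$ be the space of smooth complex functions on this strip such that

$$
(H_x+H_y)F=0,\qquad F(x+L,y+L)=e^{2\eta L}F(x,y),
$$

and, for every cell,

$$
\int_{I_j}w(y)F(x,y)\,dy=0\quad(x\in I_i),\qquad\int_{I_i}w(x)F(x,y)\,dx=0\quad(y\in I_j). \tag{9}
$$

Let $K_0(x,y)$ be the kernel of $C_0-\tilde C_0$. It is symmetric, square integrable and smooth off the diagonal. Since $\tilde Q-Q$ is a multiplication operator, part (i) shows that $e^{\eta(x+y)}K_0(x,y)$ belongs to $\mathcal N$. It suffices to prove $\mathcal N=\{0\}$, for then $K=0$ and $\tilde Q=Q$.

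We first show that $\mathcal N$ is finite dimensional. Let $\|F\|$ and $|F|$ be the $L^2$ norms on the cells with $1\le i\le d$ and on their edges, respectively. By quasi-periodicity they control the corresponding norms on any fixed finite set of cells. Apply $H_x$ to the first identity in (9), use $H_xF=-H_yF$, and integrate by parts. This gives

$$
[w\,\partial_yF-w'F]_{y=x_{j-1}}^{y=x_j}=\int_{I_j}(Hw)(y)F(x,y)\,dy,\qquad x\in I_i. \tag{10}
$$

The edge $I_i\times\{x_{i+4}\}$ lies in the interior of the union of all cells. By interior elliptic estimates, the $L^2$ norm of $\partial_yF$ on this edge is $\lesssim\|F\|$. By (10), its norm on every horizontal edge over $I_i$ is $\lesssim\|F\|+|F|$. The same argument bounds $\partial_xF$ on vertical edges. Green's formula on each cell therefore gives

$$
\|\nabla F\|^2\lesssim\|F\|^2+|F|^2 .
$$

The trace inequality $|F|^2\lesssim\|F\|\,(\|F\|+\|\nabla F\|)$ now yields $\|\nabla F\|\lesssim\|F\|$. By Rellich's theorem, the restrictions of elements of $\mathcal N$ to the cells form a finite dimensional space. Restriction is injective by unique continuation for $H_x+H_y$. So $\dim\mathcal N<\infty$.

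The operator $H_y$ agrees with $-H_x$ on $\mathcal N$, so it preserves both conditions in (9) and maps $\mathcal N$ into itself. If $\mathcal N\ne\{0\}$, there is an eigenvector $F$ with $H_yF=\lambda F$ and $H_xF=-\lambda F$. Then

$$
F(x,y)=\sum_{l=1}^n\chi_l(x)\psi_l(y),\qquad n\in\{1,2\},
$$

with independent $\chi_l\in\mathcal V_{-\lambda}$ and independent $\psi_l\in\mathcal V_\lambda$. Independent solutions remain independent on every interval. So (9) shows that all averages of all $\chi_l$ and $\psi_l$ vanish.

The solutions with this property form a $\tau$-invariant space. Hence there are Floquet solutions with vanishing averages at both $\lambda$ and $-\lambda$. By (F3) and the absence of resonance, both numbers are closed gaps.

However, $\Delta$ equals $2$ at the smallest zero of $\Delta^2-4$ and tends to $+\infty$ at $-\infty$. So $\Delta(\lambda_*)=2\cosh(\eta L)$ for some real $\lambda_*$ below every closed gap. This $\lambda_*$ is an eigenvalue of $H_\eta$, and it is positive by stability. Thus $\lambda>0$ and $-\lambda>0$, a contradiction. ∎

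### Proof of Corollary 4.1

By the ergodic theorem, $\widehat\Gamma_N(n)\to\Gamma_{\theta_0}(n)$ almost surely for every $n$. The criterion at $\theta_0$, and hence its minimum, tends to zero. So $\Gamma_{\widehat\theta_N}(n)\to\Gamma_{\theta_0}(n)$ for all $n$.

For $t>0$, the operator $\mathcal S(t)$ depends continuously in norm on the coefficients, and its exponential decay is locally uniform in them. Thus $\theta\mapsto\Gamma_\theta(n)$ is continuous. Every limit point of $\widehat\theta_N$ in the compact set $\Theta$ therefore has the same autocovariances as $\theta_0$. By Theorem 4.1 it equals $\theta_0$, because a clock change between generators with constant $a$ is the identity. ∎

### Proof of Proposition 4.1

The closure condition says that $\mathcal S(\delta)$ preserves $\ker A$. Equivalently, $\mathcal S(\delta)^*$ preserves the $d$-dimensional space of step functions. But $\mathcal S(\delta)^*$ is injective and has smooth range, while the smooth step functions form a space of dimension one. So the condition fails. By density, there is a real smooth $f$ with $Af=0$ and $A\mathcal S(\delta)f\ne0$. Put

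$$
\tilde Q=Q-\varepsilon(\mathcal Af\otimes f+f\otimes\mathcal Af).
$$

An injective, symmetric and elliptic $Q$ is invertible on $C^\infty$. The Cauchy–Schwarz inequality then gives $\langle g,u\rangle^2\le\langle Q^{-1}g,g\rangle\langle Qu,u\rangle$ for real smooth $g$ and real $u\in L^2$. Hence $\tilde Q\ge0$ for small $\varepsilon$, and $(\mathcal A,\tilde Q)$ is admissible.

Its covariance operator is $\tilde C=C+\varepsilon f\otimes f$. Since $\tilde CA^*=CA^*$, the autocovariances are unchanged. Finally, $\Sigma^\delta=A(C-\mathcal S(\delta)C\mathcal S(\delta)^*)A^*$ changes by $-\varepsilon\,(A\mathcal S(\delta)f)(A\mathcal S(\delta)f)^\top$, which is nonzero for $\varepsilon\ne0$. ∎
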